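# The Price of a Fixed Sampling Budget in Bayesian Quickest Change-Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer must detect a change that occurs at a geometric time with parameter $\rho$. The false alarm probability may not exceed $\alpha$, and at most $N$ observations may be taken in total. Geng, Bayraktar and Lai reduced this problem to a dynamic program without a closed form and asked for a low complexity algorithm. We determine the optimal average delay when sampling rights are scarce, $N\le 1/\rho$. With $b=|\log\alpha|$, and for budgets above the critical value in the denominator, the delay equals

$$\frac{1-\alpha}{D}\log\frac1{\alpha\rho}+\frac{2\kappa(1-\sqrt\alpha)^2}{\rho\left(N-b/D-\sqrt{2\sigma^2b\log^+b/D^3}\right)}$$

up to a term logarithmic in the delay and a shift of $N$ by $O(\sqrt b+\min\{b,\log N\})$. The errors are uniform in all three parameters. Here $D$ and $\sigma^2$ are the post-change mean and variance of the log likelihood ratio, and $\kappa$ is an explicit ladder constant. An explicit scheme attains the formula. For fixed $\alpha$ and rare changes, it needs only a bounded number of extra observations to outperform the dynamic program, however large $N$ is. We also find the delay below the critical budget, where it undergoes a sharp phase transition, and we show that fixed schedules lose an unbounded factor.

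## I. Introduction

In the Bayesian quickest detection problem of Shiryaev [1], the density of a sequence of independent observations switches from $f_0$ to $f_1$ at a geometric time $\Lambda$. One seeks an alarm with the least average delay among those with false alarm probability at most $\alpha$. When every observation is available, the optimal rule and its asymptotic delay are well understood [1], [2].

A sensor with a non-rechargeable battery cannot observe all the time. Geng, Bayraktar and Lai [3] modeled this by granting the observer $N$ *sampling rights*, to be spent at times chosen adaptively. They expressed the optimal solution through $N$ iterations of a functional operator, which must be evaluated numerically. They bounded the delay from below by that of the unconstrained problem and from above by that of uniform sampling. They also asked when the unconstrained performance can be approached, and left the design of a low complexity algorithm open.

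The bounds in [3] concern $\alpha\to0$ with $\rho$ fixed. The delay is then much longer than the wait for the change, so almost all samples are taken after it. The situation that motivates a sampling budget is the opposite one: the change is rare, and the battery would be empty long before it if the sensor ran continuously. The observer must then search for the change over an unbounded horizon and still have enough rights left to confirm it.

This paper treats that regime. The results are as follows.

1. Every strategy obeys a non-asymptotic lower bound on the product of its budget and its delay, with the sharp constant $2\kappa(1-\sqrt\alpha)^2$ (Theorem 1).
2. The optimal delay is given by the formula in the abstract, and an explicit scheme attains it (Theorem 2). The formula identifies the reserve needed for confirmation, including a second order term of size $\sqrt{b\log b}$.
3. The formula yields a necessary and sufficient condition for matching the unconstrained delay to first order, and a closed form limit for the Bayes risk studied in [3] (Corollaries 2 and 3).
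4. Below the critical budget the delay has a different order (Proposition 1). Fixed schedules lose a logarithmic factor (Proposition 2).

The closest work with an almost sure budget, apart from [3], is that of Bayraktar and Kravitz [4]. They prove convergence to the unconstrained problem for a Wiener process observed at $N$ chosen times. Their observations reveal the signal accumulated since the previous look, whereas here unobserved data are lost.

A second line of work constrains an expected number of samples or a sampling rate. Assaf [5] and Assaf and Ritov [6] treat Brownian motion with a controlled sampling rate; the latter use short sequential tests separated by pauses. Banerjee and Veeravalli [7], [8] work in discrete time and let the length of a pause depend on the evidence just collected. Our scheme takes this test-and-sleep structure from these papers and adds feedback from the remaining budget. Chandar and Tchamkerten [9] find the order of the sampling rate needed to detect a transient change without extra delay. Cao [10] splits a worst-case delay under a labeling rate constraint into verification and waiting terms. The waiting term there involves the mean length of a one-sided test divided by its survival probability. These constraints do not place a fixed cap on the total number of samples along every path.

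A third line is inspection theory [11]–[13]. For error-free inspections, Keller [12] derived the optimal inspection density, which is proportional to the square root of the failure density. For the geometric prior, our results show that noise multiplies the resulting delay by exactly $\kappa$. Two of our tools also have precedents. The derivative of the potential in Appendix A is the value of an optimal stopping problem for a random walk, in the form found in [14], [15]. Lemma 2 is a relative of an information inequality of Lo and Bloch [16].

Section II sets up the model. Section III contains the main results, and Section IV treats small budgets and fixed schedules. Section V evaluates the constants in examples, and Section VI concludes. The longer proofs are in the appendices.

## II. Model

Let $P(\Lambda=\lambda)=\rho(1-\rho)^{\lambda-1}$ for $\lambda\ge1$, where $0<\rho\le1/2$. Put $d=|\log(1-\rho)|$, so that $\rho\le d\le2\rho$ and $1/d\ge1/\rho-1$. Given $\Lambda=\lambda$, the variables $X_k$ are independent, with density $f_0$ for $k<\lambda$ and $f_1$ for $k\ge\lambda$. We write $P_\lambda,\mathbb E_\lambda$ for this conditional law, and $P_\infty,\mathbb E_\infty$ for the law with no change.

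The two distributions are distinct and mutually absolutely continuous. With $L=f_1/f_0$, we assume that $\mathbb E_1[L(X_1)^\epsilon]<\infty$ for some $\epsilon>0$. Let $D=D(f_1\|f_0)$ and $\sigma^2=\mathrm{Var}_1(\log L(X_1))$.

At slot $k$ the observer either takes $X_k$ ($\mu_k=1$) or stays idle ($\mu_k=0$). The $\sigma$-field $\mathcal F_k$ is generated by the samples taken up to slot $k$ and by an independent random variable available at time $0$. A *strategy with $N$ rights* consists of $\mathcal F_{k-1}$-measurable decisions $\mu_k$ and a finite stopping time $\tau\ge0$, with $\sum_{k\le\tau}\mu_k\le N$ almost surely. Its average detection delay and probability of false alarm are

$$\mathrm{ADD}=\mathbb E(\tau-\Lambda)^+,\qquad \mathrm{PFA}=P(\tau<\Lambda).$$

The object of study is

$$\mathrm{ADD}^*=\mathrm{ADD}^*(\rho,\alpha,N)=\inf\{\mathrm{ADD}:\mathrm{PFA}\le\alpha\}.$$

This is problem (P1) of [3] with limited sampling rights and no prior mass at time zero. Throughout, $\alpha\le\alpha_0$ for a fixed $\alpha_0<1$, and $b=|\log\alpha|$. The letter $C$ denotes positive constants that depend only on $f_0,f_1,\alpha_0$ and may change from line to line.

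Let $L_k=L(X_k)^{\mu_k}$, $W_0=0$, and

$$W_k=\big(W_{k-1}+\rho e^{-(k-1)d}\big)L_k .$$

For $A\in\mathcal F_k$, a change of measure gives

$$P(A,\Lambda\le k)=\mathbb E_\infty[W_k;A],\qquad P(A,\Lambda>k)=e^{-kd}P_\infty(A).\tag{1}$$

In particular, $\mathrm{PFA}=\mathbb E_\infty e^{-\tau d}$. The posterior odds of $\{\Lambda\le k\}$ are $\varphi_k=e^{kd}W_k$, and

$$\varphi_k=\big(e^d(1+\varphi_{k-1})-1\big)L_k.\tag{2}$$

Let $\mathrm{IDL}$ and $\mathrm{OBS}$ be the expected numbers of idle and sampled slots in $[\Lambda,\tau]$. Then

$$\mathrm{IDL}=\mathbb E_\infty\sum_{k=1}^\tau(1-\mu_k)W_k,\qquad \mathrm{IDL}+\mathrm{OBS}=\mathbb E_\infty\sum_{k=1}^\tau W_k\le\mathrm{ADD}+1.\tag{3}$$

Finally, consider the random walk $S_n=\sum_{j\le n}\log L(X_j)$, and define

$$T=\inf\{n\ge1:S_n\le0\},\qquad Y=e^{S_T}.$$

With $\beta=\mathbb E_\infty\sqrt{L(X_1)}<1$, Markov's inequality gives $P_\infty(T>n)\le\beta^n$. Set

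$$m=\mathbb E_\infty T,\qquad q_j=1-\mathbb E_\infty Y^j,\qquad \kappa=\frac{m\,q_2}{q_1^2},\qquad\theta=\frac{2m}{q_1}.\tag{4}$$

Since $0<q_1\le q_2<1$, we have $\kappa\ge1$ and $\theta\ge2$.

## III. Problems with Enough Sampling Rights to Confirm a Change

### A. Non-Asymptotic Lower Bound

**Theorem 1.** *There is a constant $C_0$, depending only on $f_0$ and $f_1$, such that for every $\rho\le1/2$, every $N$ and every strategy with $N$ rights,*

$$(N+C_0)\,d\,(\mathrm{ADD}+1)\ge2\kappa\big(1-\sqrt{\mathrm{PFA}}\big)^2\tag{5}$$

*and*

$$\mathrm{IDL}\ge\frac{2\kappa(1-\sqrt{\mathrm{PFA}})^2}{\rho(N+C_0)}-2\kappa.\tag{6}$$

*Proof.* See Appendix A. ∎

Inequality (6) counts idle slots only. It can therefore be added to a lower bound on the time spent sampling.

### B. Asymptotically Optimal Solution

Define

$$r(b)=\frac bD+\sqrt{\frac{2\sigma^2b\log^+b}{D^3}},\qquad \Delta_0=\frac{1-\alpha}D\log\frac1{\alpha\rho},\qquad \xi=\sqrt b+\min\{b,\log N\}.$$

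The proposed scheme has an integer reserve $R\ge0$ and an offset $s\ge2\theta$. Put $M(n)=(n-R)^++s$.

**Sampling rule.** The observer works in cycles. Suppose that cycle $i$ begins with $n_i\ge1$ rights, where $n_1=N$. With $Y_0a_0=0$, set

$$M_i=M(n_i),\qquad a_i=\frac\theta{M_i-\theta},\qquad \ell_i=\log\frac{1+a_i}{1+Y_{i-1}a_{i-1}}.$$

1. *Sleep* for $\lceil\ell_i/d\rceil$ slots.
2. Take a *burst* of consecutive samples, until the product of their likelihood ratios is at most $1$ or the rights run out. Call this product $Y_i$, and call the number of samples $T_i$.

The $a_i$ are nondecreasing, so $\ell_i\ge0$. Let $\zeta$ be the slot in which this rule, if never stopped, takes its $N$th sample.

**Parameters and stopping rule.** Let $\tau_B=\inf\{k:\varphi_k\ge B\}$, and put

$$C_1=\frac{4\,\mathbb E_\infty T^4}m,\qquad\alpha'=\alpha\Big(1-\frac{\rho N}2\Big),\qquad s_0=\frac{N\sqrt{\alpha'}}{1-\sqrt{\alpha'}}-C_1 .$$

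The remaining choices are listed in Table I.

*Table I. Parameters of the scheme.*

| Case | $R$ | $s$ | $B$ | $\tau$ |
|---|---|---|---|---|
| A: $s_0\ge2\theta$ | $0$ | $s_0$ | $2/(\alpha\rho N)$ | $\min\{\tau_B,\zeta\}$ |
| B: $s_0<2\theta$ | $\lceil r(b+\log N)\rceil$ | $2\theta$ | $1/\alpha$ | $\tau_B$ |

The resulting false alarm probability $\alpha_1$ will be shown to be at most $\alpha$. As a last adjustment, the observer stops at time $0$ with probability $(\alpha-\alpha_1)/(1-\alpha_1)$. Omitting this coin toss only replaces $\Delta_0$ by $\Delta_0/(1-\alpha)$ in the upper bound below.

**Theorem 2.** *There is a constant $C_*=C_*(f_0,f_1,\alpha_0)$ with the following property. If*

$$r(b)+2C_*\xi\le N\le1/\rho,\tag{7}$$

*then*

$$\mathrm{ADD}^*\ge\Delta_0+\frac{2\kappa(1-\sqrt\alpha)^2}{\rho\,(N-r(b)+C_*\xi)}-C_*\log(2+\mathrm{ADD}^*).\tag{8}$$

*Moreover, the proposed scheme has $\mathrm{PFA}\le\alpha$ and*

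$$\mathrm{ADD}\le\Delta_0+\frac{2\kappa(1-\sqrt\alpha)^2}{\rho\,(N-r(b)-C_*\xi)}+C_*\log(2+\mathrm{ADD}^*).\tag{9}$$

*Proof.* See Appendix B for (9) and Appendix C for (8). ∎

**Remark 1.** Informally, the observer samples when the posterior probability of a change, multiplied by $M(n)$, reaches $\theta$. In the absence of a change, $M$ then decays like $e^{-\rho k/2}$, which is Keller's square root law. In Case A nearly all of the false alarm allowance pays for an alarm when the battery is empty, provided $\rho N$ is small. In Case B the allowance is too small for this, and a reserve is kept instead.

The first consequence gives the budget needed for a prescribed delay when the change is rare.

**Corollary 1.** *Fix $\alpha$ and $N\ge r(b)+2C_*\xi$. Every limit point $\delta$ of $\rho\,\mathrm{ADD}^*$ as $\rho\to0$ satisfies*

$$\Big|N-\frac{2\kappa(1-\sqrt\alpha)^2}\delta-r(b)\Big|\le C_*\xi .$$

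*Let $k>2C_*(\sqrt b+b)$ be an integer. For all large $N$, and all $\rho$ small enough given $N$, the proposed scheme with $N+k$ rights has a smaller delay than every strategy with $N$ rights and $\mathrm{PFA}\le\alpha$.*

*Proof.* Multiply (8) and (9) by $\rho$, let $\rho\to0$, and use $\xi\le\sqrt b+b$. ∎

The second answers the question of when the budget is harmless.

**Corollary 2.** *Let $N\to\infty$ with $2r(b)\le N\le1/\rho$, where $\alpha$ may vary. Then*

$$\mathrm{ADD}^*=\Big(\Delta_0+\frac{2\kappa(1-\sqrt\alpha)^2}{\rho(N-r(b))}\Big)(1+o(1)).$$

*The ratio of $\mathrm{ADD}^*$ to the optimal delay with unlimited sampling tends to $1$ if and only if $\rho N\log\frac1{\alpha\rho}\to\infty$.*

*Proof.* Here $\xi=O(\sqrt N)$ and $\Delta_0\to\infty$, so Theorem 2 gives the formula. The delay with unlimited sampling is $\Delta_0(1+o(1))$. Its upper bound is the formula with $N=\lfloor1/\rho\rfloor$. Its lower bound is Lemma 2 in Appendix C, which does not use the budget. ∎

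The third evaluates the Bayes risk $J=\inf(\mathrm{PFA}+c\,\mathrm{ADD})$, which is the value of the dynamic program in [3].

**Corollary 3.** *If $N\to\infty$, $\rho N|\log\rho|\to0$ and $\rho N/c\to y\in(0,\infty)$, then $J\to2\kappa/(2\kappa+y)$.*

*Proof.* For $u,v>0$ we have

$$\min_x\Big\{\frac{(1-x)^2}u+\frac{x^2}v\Big\}=\frac1{u+v}.\tag{10}$$

Hence (5) gives $J+c\ge[1+d(N+C_0)/(2\kappa c)]^{-1}$, and $c\to0$. For the upper bound, use (9) with $\sqrt\alpha=2\kappa/(2\kappa+y)$. ∎

## IV. Problems with Too Few Sampling Rights or a Fixed Schedule

The next result holds for all budgets. It is informative for small ones, and in the regime of [3].

**Proposition 1.** *For all $N\ge0$, $\rho\le1/2$ and $\alpha\le\alpha_0$,*

$$\Big|d\,\mathrm{ADD}^*-\max\Big\{b-ND,\ \frac{bd}{D+d}\Big\}\Big|\le C\sqrt b .$$

*Proof.* See Appendix D. ∎

**Remark 2.** For fixed $\rho$ and $\alpha\to0$, Proposition 1 gives the exact first order delay for every budget. For rare changes it combines with Theorem 2 to give a phase transition. Let $N=\lfloor xb\rfloor$, and send first $\rho\to0$ and then $b\to\infty$. Then

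$$\rho\,\mathrm{ADD}^*\sim\begin{cases}(1-xD)\,b,&x<1/D,\\[4pt] \dfrac{2\kappa}{(x-1/D)\,b},&x>1/D.\end{cases}$$

The delay thus falls by a factor of order $b^2$ as the budget passes $b/D$.

A *fixed schedule* is a set of at most $N$ sampling slots chosen at time $0$. Its stopping time may still depend on the data. Uniform sampling is an example.

**Proposition 2.** *If $N\ge C$, every fixed schedule with $\mathrm{PFA}\le\alpha$ satisfies*

$$\rho(\mathrm{ADD}+1)\ge\frac1C\min\Big\{1,\frac{\log(N/\alpha)}N\Big\}.$$

*Proof.* See Appendix E. ∎

For rare changes and large $N\ge2r(b)$, the optimal value of $\rho\,\mathrm{ADD}$ has order $1/N$. Fixed schedules therefore lose at least a factor of order $\log(N/\alpha)$.

## V. Examples

The Spitzer–Baxter identities [17, Chs. XII, XVIII] state that

$$\log m=\sum_{n\ge1}\frac{P_\infty(S_n>0)}n,\qquad \log q_j=-\sum_{n\ge1}\frac{\mathbb E_\infty[e^{jS_n};S_n\le0]}n .$$

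They give a series for the constant in (4):

$$\log\kappa=\sum_{n\ge1}\frac1n\Big(1-\mathbb E_\infty\big[\big((1-e^{S_n})^+\big)^2\big]\Big).$$

In two standard cases there is a closed form.

*Binary readings.* Suppose that each sample reports whether the change has occurred, and errs with probability $\varepsilon<1/2$. The walk has steps $\pm\log\frac{1-\varepsilon}\varepsilon$. Under $P_\infty$, $Y=\varepsilon/(1-\varepsilon)$ with probability $1-\varepsilon$, and $Y=1$ otherwise. Wald's identity gives $m=(1-\varepsilon)/(1-2\varepsilon)$. Therefore

$$\kappa=\frac1{(1-2\varepsilon)^2},\qquad\theta=\frac{2(1-\varepsilon)}{(1-2\varepsilon)^2}.$$

For the purpose of the search, a noisy reading is worth $(1-2\varepsilon)^2$ perfect inspections.

*Exponential observations.* Let the rate change from $1$ to $\gamma>1$. By lack of memory, $-S_T$ is exponential with mean $\gamma-1$ under $P_\infty$. Hence

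$$\kappa=\frac{2\gamma^2}{(2\gamma-1)(\gamma-1-\log\gamma)},\qquad\theta=\frac{2\gamma}{\gamma-1-\log\gamma}.$$

## VI. Conclusion

When sampling rights are scarce, the optimal delay is the unconstrained delay plus a search term. The search term is inversely proportional to the number of rights left after a reserve $r(b)$ is set aside, and its coefficient is $2\kappa(1-\sqrt\alpha)^2/\rho$. A scheme that needs a fixed number of operations per slot attains it.

The constants in the error terms have not been optimized, and the term of order $\xi$ in the budget has not been identified. Other priors and unknown post-change distributions also remain open.

## Appendix A. Proof of Theorem 1

Throughout the appendices, $K=2\kappa$, so that $\theta/K=q_1/q_2$. We write $L$ for $L(X_1)$ inside expectations. Let $\underline S=\inf_{n\ge0}S_n$, and define

$$u(x)=\mathbb E_1\big(1-xe^{\underline S}/\theta\big)^+,\qquad h(x)=\int_0^xu(y)\,dy,\qquad A=2\sqrt\theta .$$

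**Lemma 1.** *For all $x\ge0$ and all integers $n\ge0$:*

*(a) $u(x)\ge(1-x/K)^+$;*

*(b) $h(x)\le1+\mathbb E_\infty h(xL)$;*

*(c) $h(x)\le n+A\beta^n\sqrt x$.*

*Proof.* A change of measure gives $P_1(T=\infty)=q_1$ and $\mathbb E_1[Y;T<\infty]=1-q_2$. By the strong Markov property at $T$,

$$\mathbb E_1e^{\underline S}=q_1+(1-q_2)\,\mathbb E_1e^{\underline S}.$$

Thus $\mathbb E_1e^{\underline S}=\theta/K$. This proves (a), and shows that $h(x)=x-x^2/(2K)$ on $[0,\theta]$.

Since $e^{-S_n}$ is a $P_1$-martingale, the maximal inequality gives

$$P_1(\underline S\le-y)\le e^{-y}.\tag{11}$$

Hence $u(x)\le\min\{1,\theta/x\}\le\sqrt{\theta/x}$, and so $h(x)\le A\sqrt x$.

Let

$$g(x)=h(x)-\mathbb E_\infty h(xL)=\int_0^x\big[u(y)-\mathbb E_1u(yL)\big]\,dy .$$

We have $\underline S=\min\{0,\log L+\underline S'\}$, where $\underline S'$ is a copy of $\underline S$ independent of $L$. Therefore

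$$u(y)=\mathbb E_1\max\big\{(1-y/\theta)^+,\,(1-yLe^{\underline S'}/\theta)^+\big\}\ge\mathbb E_1u(yL),$$

with equality for $y\ge\theta$. So $g$ is nondecreasing, and constant on $[\theta,\infty)$.

Since $\theta e^{S_n}\ge\theta$ for $n<T$, it follows that

$$h(\theta)-\mathbb E_\infty h(\theta e^{S_{T\wedge n}})=g(\theta)\,\mathbb E_\infty(T\wedge n).$$

The event $\{T>n\}$ contributes at most $A\sqrt\theta\beta^n$ to the expectation on the left. Letting $n\to\infty$ gives

$$g(\theta)\,m=h(\theta)-\mathbb E_\infty h(\theta Y)=\theta q_1-\frac{\theta^2q_2}{2K}=\frac{\theta q_1}2=m .$$

Thus $g\le1$, which is (b). Iterating (b) and using $h(x)\le A\sqrt x$ gives (c). ∎

**An inequality for a general clock.** Fix a strategy and $\mathcal F_{k-1}$-measurable variables $\chi_k\in\{0,1\}$. Let $v_k=d\sum_{j\le k}\chi_j$, and define a process $V$ with $V_0=0$ as follows. During slot $k$, the clock $t$ runs from $v_{k-1}$ to $v_k$, and

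$$V(t)=V_{k-1}+e^{-v_{k-1}}-e^{-t}.$$

At the end of the slot, this value is multiplied by $L_k$ to give $V_k$. Put

$$\tilde\alpha=\mathbb E_\infty e^{-v_\tau},\qquad\tilde\delta=d\,\mathbb E_\infty\sum_{k=1}^\tau\chi_kV_k .$$

The process $V$ increases within a slot, and $L_k$ has conditional mean $1$. Hence $\mathbb E_\infty\int_0^{v_\tau}V\,dt\le\tilde\delta$. We claim that

$$(N+C_0)\,\tilde\delta\ge K(1-\sqrt{\tilde\alpha})^2.\tag{12}$$

Let $c_0=K(1+A)$ and

$$F(n,x)=h(x)-n-A\beta^n\max\{\sqrt x,c_0\}.$$

By Lemma 1(c), $F\le0$. Fix $G\ge1$. We follow $F(n,x)$ under $P_\infty$, where $n$ is the number of unused rights and $x=Ge^{t/2}V$. We stop at the end of slot $\tau$ or when the clock reaches $t_*=2\log G$, whichever comes first. The initial value is at least $-N-Ac_0$. All terms are integrable, because $x$ is at most $G^2$ times a product of at most $N$ factors $\max\{1,L_k\}$.

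At a sample, $(n,x)$ moves to $(n-1,xL)$. We have

$$\mathbb E_\infty\max\{\sqrt{xL},c_0\}\le\beta\sqrt x+c_0 .$$

With Lemma 1(b), this shows that the conditional mean of $F$ drops by at most $Ac_0\beta^{n-1}$. These drops add up to at most $Ac_0/(1-\beta)$.

While the clock runs, $dx/dt=G_t+x/2$, where $G_t=Ge^{-t/2}\ge1$. If $x<c_0^2$, Lemma 1(a) gives $dF/dt\ge G_t(1-x/K)$. If $x>c_0^2$, then $x/K\ge1+A\sqrt x$, and so

$$\frac{dF}{dt}\ge-\frac A{2\sqrt x}\,G_t\Big(1+\frac x2\Big)\ge-A\sqrt x\,G_t\ge G_t\Big(1-\frac xK\Big).$$

In both cases $dF/dt\ge Ge^{-t/2}-G^2V/K$.

By Jensen's inequality, $\mathbb E_\infty e^{-(v_\tau\wedge t_*)/2}\le\sqrt{\tilde\alpha}+1/G$. The final value of $F$ is nonpositive, so

$$N+C_0\ge2G(1-\sqrt{\tilde\alpha})-\frac{G^2\tilde\delta}K,\qquad\text{where } C_0=2+\frac{2Ac_0}{1-\beta}.$$

This holds trivially for $0<G<1$ as well. Maximizing over $G>0$ proves (12).

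**Two choices of the clock.** For $\chi_k\equiv1$ we have $V_k=W_k$ and $\tilde\alpha=\mathrm{PFA}$. Then (3) and (12) give (5).

For $\chi_k=1-\mu_k$ we have $0\le kd-v_k\le Nd$ for $k\le\tau$. Hence $\tilde\alpha\le e^{Nd}\,\mathrm{PFA}$ and, by induction, $V_k\le e^{Nd}W_k$. Now (12) gives

$$(N+C_0)\,d\,\mathrm{IDL}\ge K\big[(e^{-Nd/2}-\sqrt{\mathrm{PFA}})^+\big]^2\ge K\big[(1-\sqrt{\mathrm{PFA}})^2-Nd\big].$$

Since $1/d\ge1/\rho-1$, this implies (6). ∎

## Appendix B. Proof of the Upper Bound in Theorem 2

The constant $C_*$ is chosen last, and no other constant depends on it. Since $\xi$ is bounded away from zero, (7) lets us assume that $N$ is large and that $N-r(b)$ exceeds any required multiple of $\xi$. We also use

$$|r(x)-r(y)|\le C(1+|x-y|).$$

In Case A, $N+s+C_1=N/(1-\sqrt{\alpha'})$. In Case B, $N\sqrt\alpha\le C$, so that

$$\log N\le C\xi,\qquad R\le r(b)+C\xi<N.\tag{13}$$

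In both cases $\rho M_1\le C$.

Under $P_\infty$, we complete the last burst and add further cycles using fictitious samples. The pairs $(T_i,Y_i)$, $i\ge1$, are then independent copies of $(T,Y)$. We set $n_{i+1}=n_i-T_i$ for all $i$, so the real cycles are those with $n_i\ge1$. Let $\mathcal G_i$ be generated by the first $i-1$ pairs. With $t_0=0$, define

$$t_i=\sum_{j\le i}\ell_j,\qquad Q_i=e^{-t_i}(1+a_i),\qquad w_i=e^{-t_i}a_i=\frac{\theta Q_i}{M_i},\qquad Z_i=\frac{Q_i}{(M_i+C_1)^2}.$$

These variables are $\mathcal G_i$-measurable. We have $Q_1=1$ and

$$Q_{i+1}=e^{-t_i}(1+Y_ia_i)=Q_i\Big(1-\frac{\theta(1-Y_i)}{M_i}\Big).\tag{14}$$

**Step 1: a supermartingale.** Suppose that $1\le v'\le v\le v'+T$. Then $1/v'\le2T/v$, and so $1/v'\le1/v+2T^2/v^2$. It follows that

$$(v/v')^2\le(1+T/v')^2\le1+2T/v+8T^4/v^2.\tag{15}$$

Apply this with $v=M_i+C_1$ and $v'=M_{i+1}+C_1$. Since $\theta q_1=2m$, (14) gives

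$$\mathbb E_\infty\Big[\frac{Z_{i+1}}{Z_i}\,\Big|\,\mathcal G_i\Big]\le1-\frac{2m}{M_i}+\frac{2m}v+\frac{8\,\mathbb E_\infty T^4}{v^2}\le1,$$

where the last step uses the choice of $C_1$. So $(Z_i)$ is a supermartingale.

For $n\ge0$, let $\iota(n)=\min\{i:n_i\le n\}$ and $\Gamma(n)=\mathbb E_\infty Q_{\iota(n)}$. The stopping index $\iota(n)$ is bounded, and therefore

$$\mathbb E_\infty\sum_iZ_i\mathbf 1_{\{n_i=n\}}\le\mathbb E_\infty Z_{\iota(n)}\le Z_1,\qquad\Gamma(n)\le(M(n)+C_1)^2Z_1.\tag{16}$$

In Case B we need a better bound below the reserve. Choose $\eta_0>0$ such that $\mathbb E_\infty e^{2\eta_0T}<\infty$ and $\mathbb E_\infty[e^{\eta_0T}(1+Y)/2]\le1$. Splitting according to the value of $n_{\iota(R)-1}$ gives

$$\mathbb E_\infty\big[Q_{\iota(R)}e^{\eta_0(R-n_{\iota(R)})}\big]\le\sum_{j\ge1}\Gamma(R+j)\,\mathbb E_\infty[e^{\eta_0T};T\ge j]\le CZ_1\sum_{j\ge1}j^2\beta^{j/2}.$$

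For $i\ge\iota(R)$ we have $M_i=2\theta$, so $Q_{i+1}=Q_i(1+Y_i)/2$. Thus $Q_ie^{\eta_0(R-n_i)}$ is a supermartingale from that index on. Consequently,

$$\Gamma(n)\le CZ_1e^{-\eta_0(R-n)},\qquad0\le n\le R.\tag{17}$$

**Step 2: false alarms.** Let $\nu$ be the number of rights that the unstopped sampling rule has left just before slot $\Lambda$. For $n<N$, the event $\{\nu\le n\}$ says that sample number $N-n$ precedes $\Lambda$. This sample belongs to burst $i=\iota(n)-1$, so its slot is at least $t_i/d$. By (14), $e^{-t_i}\le Q_{i+1}$. Hence (1) gives

$$P(\nu\le n)\le\Gamma(n).\tag{18}$$

This also holds for $n\ge N$, where $\Gamma(n)=1$.

Since $\varphi_k$ is the posterior odds, $P(\tau_B<\Lambda)\le1/B$. This gives $\alpha_1\le\alpha$ in Case B. In Case A, (16) and (18) give

$$P(\zeta<\Lambda)=P(\nu=0)\le\Big(\frac{s+C_1}{N+s+C_1}\Big)^2=\alpha'.$$

So $\alpha_1\le\alpha'+1/B=\alpha$.

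**Step 3: the cost of sleeping, in continuous time.** Put $Y_0w_0=0$. On $[t_{i-1},t_i]$, let

$$w(t)=Y_{i-1}w_{i-1}+e^{-t_{i-1}}-e^{-t}.$$

This function increases to $w_i$. Let $H_i$ be its integral over this interval. We show that

$$\mathbb E_\infty\sum_{i:\,n_i\ge1}H_i\le Z_1\Big[K(N-R)+C+C\log\Big(1+\frac{N-R}s\Big)\Big].\tag{19}$$

Since $dt=e^t\,dw$, we have $H_{i+1}\le e^{t_{i+1}}(w_{i+1}^2-Y_i^2w_i^2)/2$. Also $e^{-t_{i+1}}=Q_{i+1}(1-\theta/M_{i+1})$, $Q_{i+1}\le Q_i$ and $M_{i+1}\ge2\theta$. Therefore

$$H_{i+1}\le\frac{\theta^2Q_i}{2M_i^2}\Big(\frac{M_i^2}{M_{i+1}^2}-Y_i^2\Big)\Big(1+\frac{2\theta}{M_{i+1}}\Big).$$

Now use (15), the bound $1/M_{i+1}\le2T_i/M_i$, and the identity $\theta^2q_2/2=Km$. They give

$$\mathbb E_\infty[H_{i+1}\mid\mathcal G_i]\le Z_i\,(Km+C/M_i).\tag{20}$$

Likewise $H_1\le CZ_1$. It thus suffices to sum (20) over the indices with $n_i\ge1$.

Indices with $1\le n_i\le R$ occur only in Case B. By (17), they contribute at most $CZ_1$.

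For $n_i>R$, put $j_i=n_i-R$. We have $m\le\mathbb E_\infty(T\wedge j)+\beta^j/(1-\beta)$ for every $j$, and $Z_{i+1}\ge Z_i(1-\theta/M_i)$. Hence

$$Z_i\Big(Km+\frac C{M_i}\Big)\le K\,\mathbb E_\infty[Z_{i+1}(T_i\wedge j_i)\mid\mathcal G_i]+CZ_i\Big(\frac1{j_i+s}+\beta^{j_i}\Big).$$

By (16), the last terms have total expectation at most $CZ_1[1+\log(1+(N-R)/s)]$. For the first terms, note the pathwise identity

$$\sum_{i:\,n_i>R}Z_{i+1}(T_i\wedge j_i)=\sum_{n=R}^{N-1}Z_{\iota(n)}.$$

By (16), its expectation is at most $(N-R)Z_1$. This proves (19).

**Step 4: the cost of sleeping, in discrete time.** Let $U_1=1$ and $U_{i+1}=Y_iU_i+e^{-t_i}(T_i+1)$. We claim that in the $j$th slot of a real sleep $i$,

$$W_k\le w\big(t_{i-1}+(j-1)d\big)+\rho U_i,$$

and that $W_k\le w_i+\rho U_i$ when this sleep ends, even if it is empty.

For $i=1$ this follows from $W_j=1-e^{-jd}$. Assume it for $i$, and suppose that cycle $i+1$ is real. Each slot of burst $i$ adds prior mass at most $\rho e^{-t_i}$ to $W$. By the end of the burst, this mass has been multiplied by at most $1$, because the partial likelihood products are at least $1$ and the full product is at most $1$. So the burst ends with

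$$W\le Y_i(w_i+\rho U_i)+\rho e^{-t_i}T_i .$$

The next $j$ idle slots add at most $e^{-t_i}(1-e^{-(j-1)d})+\rho e^{-t_i}$. This proves the claim.

We have $\ell_i\le a_i\le2\theta/M_i$ and $\rho\le C/M_i$. Since $w$ increases, the sum of $W_k$ over sleep $i$ is at most

$$H_i/d+w_i+CU_i/M_i .$$

By (14), $Q_i-Q_{i+1}=w_i(1-Y_i)$. Hence $\mathbb E_\infty\sum_iw_i\le1/q_1$. Next,

$$U_i=\prod_{l<i}Y_l+\sum_{j<i}e^{-t_j}(T_j+1)\prod_{j<l<i}Y_l,\qquad\frac1{M_i}\le\frac{1+T_j+\dots+T_{i-1}}{M_j}\quad(j\le i).$$

Independence, $\mathbb E_\infty Y=1-q_1$ and $e^{-t_j}/M_j\le w_j$ give

$$\mathbb E_\infty\sum_i\frac{U_i}{M_i}\le C\Big(1+\mathbb E_\infty\sum_jw_j\Big)\sum_{k\ge1}k(1-q_1)^k\le C.$$

By (1) and (19), the expected number of idle slots in $[\Lambda,\zeta]$ is therefore at most

$$\frac{Z_1}\rho\Big[K(N-R)+C+C\log\Big(1+\frac{N-R}s\Big)\Big]+C.\tag{21}$$

**Step 5: the cost of sampling.** For $k\ge\lambda$ we have $\varphi_k\ge\rho\prod_{j=\lambda}^kL_j$. Given $\Lambda=\lambda$, the scheme thus stops no later than the first time the log likelihood sum of the post-change samples exceeds $\log(B/\rho)$. These samples are i.i.d. with density $f_1$, and they are independent of $\{\tau\ge\lambda\}\in\mathcal F_{\lambda-1}$.

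By Wald's identity and Lorden's overshoot bound [18], the mean first passage time over a level $x\ge0$ is at most $x/D+\mathbb E_1[(\log^+L)^2]/D^2$. Hence

$$\mathrm{OBS}\le(1-\alpha_1)\frac{\log(B/\rho)}D+C.\tag{22}$$

**Step 6: the cost of running out, in Case B.** By (2) and induction, the odds at the end of sleep $i$ are at least $a_i$. The odds just before any sample are therefore at least $a_1\ge1/N$. If $\nu\ge1$, it follows that $\varphi_\zeta\ge e^{S'_\nu}/N$. Here $S'$ is the walk of the post-change samples, which has the $P_1$-law of $S$ and is independent of $\nu$.

Put $z=b+\log N$. After slot $\zeta$, the odds grow by at least a factor $e^d$ per slot, so

$$(\tau-\zeta)^+\le1+(z-S'_\nu)^+/d .$$

This also holds for $\nu=0$, since $1+\varphi$ grows by the factor $e^d$ and $\log(1+B)\le z$.

Let

$$\eta=\sqrt{\frac{2D\log z}{\sigma^2z}},\qquad\omega=-\log\mathbb E_1L^{-\eta}=\eta D-\frac{\sigma^2\eta^2}2+O(\eta^3).$$

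Since $N$ is large, so is $z$, and we may assume that $\eta D/2\le\omega\le\eta_0/2$. By (16), (17) and (18),

$$\mathbb Ee^{-\omega\nu}\le\omega\sum_{n\ge0}e^{-\omega n}\Gamma(n)\le CZ_1\omega^{-2}e^{-\omega R}.$$

Substituting $R=\lceil r(z)\rceil$ gives

$$\omega R=\eta z+2\log z-\log z+O(1).$$

Using $x^+\le e^{\eta x}/\eta$, we obtain

$$\mathbb E(z-S'_\nu)^+\le\eta^{-1}e^{\eta z}\,\mathbb Ee^{-\omega\nu}\le CZ_1\eta^{-3}/z\le CZ_1\sqrt z .$$

By (13), $\sqrt z\le C\xi$. Therefore

$$\mathbb E(\tau-\zeta)^+\le1+CZ_1\xi/\rho.\tag{23}$$

**Step 7: conclusion.** The delay is at most the sum of (21), (22) and, in Case B, (23).

In Case A,

$$Z_1=\frac{(1-\sqrt{\alpha'})^2}{N^2}\le\frac{(1-\sqrt\alpha)^2+\rho N}{N^2}.$$

Also $1+N/s\le\min\{1+N,\,C/\sqrt\alpha\}$, so the logarithm in (21) is at most $C\xi$. Thus (21) is at most

$$\frac{K(1-\sqrt\alpha)^2}{\rho(N-C\xi)}+C .$$

In Case B, $Z_1\le(N-R)^{-2}$. By (13), the sum of (21) and (23) is at most

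$$\frac K{\rho(N-r(b)-C\xi)}+C .$$

Here $(1-\sqrt\alpha)^2\ge1-C/N$, so this factor can be inserted in the numerator after enlarging $C$.

In both cases $\log(B/\rho)\le\log\frac1{\alpha\rho}+\log\frac2{\rho N}$. By (5), $\log\frac2{\rho N}\le C\log(2+\mathrm{ADD}^*)$. Finally, the initial coin toss makes the false alarm probability equal to $\alpha$ and multiplies the delay by $(1-\alpha)/(1-\alpha_1)\le1$. This proves (9). ∎

The same estimates and $b\le DN\le D/\rho$ show that, under (7),

$$\rho\,\mathrm{ADD}^*\le C.\tag{24}$$

## Appendix C. Proof of the Lower Bound in Theorem 2

We need one lemma for the sampled slots and one for the reserve.

**Lemma 2.** *Every strategy with finite delay satisfies*

$$D\cdot\mathrm{OBS}+d(\mathrm{ADD}+1)\ge(1-\mathrm{PFA})\log\frac1{\mathrm{PFA}\cdot\rho\,(\mathrm{ADD}+2)}-2 .$$

*Proof.* Let $a=\mathrm{ADD}+1$ and $g(j)=(1-e^{-1/a})e^{-j/a}$ for $j\ge0$. Then $g$ is a probability mass function, and $-\log g(j)\le\log(1+a)+j/a$.

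Consider pairs consisting of a record up to time $\tau$ and an integer $1\le\lambda\le\tau$. Relative to $P_\infty$ and counting measure, the true law has density $\rho e^{-(\lambda-1)d}\prod_{j=\lambda}^\tau L_j$ on this set, and total mass $1-\mathrm{PFA}$. The measure with density $e^{-\tau d}g(\tau-\lambda)$ has total mass at most $\mathrm{PFA}$. The log-sum inequality gives

$$\mathbb E\Big[\log\rho+d(\tau-\Lambda+1)+\sum_{j=\Lambda}^\tau\log L_j-\log g(\tau-\Lambda);\ \Lambda\le\tau\Big]\ge(1-\mathrm{PFA})\log\frac{1-\mathrm{PFA}}{\mathrm{PFA}}.$$

By Wald's identity, the sum contributes $D\cdot\mathrm{OBS}$. The bound on $-\log g$ and the inequality $x\log x\ge-1$ finish the proof. ∎

**Lemma 3.** *There are constants $C_2$ and $z_0$ with the following property. Let $z\ge z_0$ and $n=\lfloor r(z)-C_2\sqrt z\rfloor$, and suppose that $n\le1/\rho$. Then every strategy with $n$ rights satisfies*

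$$\rho\,\mathrm{IDL}+e^z\,\mathrm{PFA}\ge z^{-1/2}.$$

*Proof.* Put

$$y=\sqrt z,\qquad v=z-3y-5,\qquad k_1=\lceil1/d\rceil,\qquad k_2=k_1+n+\lceil y/\rho\rceil .$$

Then $dk_2\le2y+5$, so $P_\infty(\tau\le k_2)\le e^{2y+5}\,\mathrm{PFA}$.

Fix $\lambda\le k_1$. The likelihood ratio of $P_\lambda$ to $P_\infty$ at time $\tau\wedge k_2$ is a product over at most $n$ post-change samples. Under $P_\lambda$, it is at most $e^v$ with probability at least

$$p=P_1\Big(\max_{0\le j\le n}S_j\le v\Big).$$

A change of measure on this event gives

$$P_\lambda(\tau>k_2)\ge p-e^vP_\infty(\tau\le k_2)\ge p-e^{z-y}\,\mathrm{PFA}.$$

On $\{\tau>k_2\}$, the interval $[\lambda,\tau]$ contains at least $y/\rho$ idle slots. Since $P(\Lambda\le k_1)\ge1/2$ and $ye^{-y}\le1$, we get

$$\rho\,\mathrm{IDL}+e^z\,\mathrm{PFA}\ge yp/2 .$$

It remains to show that $p\ge2/z$. By time reversal and (11),

$$p\ge P_1(S_n\le v-y)-e^{-y}.$$

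Choose $C_2$ so that $(C_2D-5)\sqrt D\ge\sigma$. For large $z$ we have $n\ge z/D$, and hence

$$\frac{nD-v+y}{\sigma\sqrt n}\le x_z:=\sqrt{2\log z}-1 .$$

Cramér's theorem [17, Sec. XVI.7] applies to i.i.d. summands whose moment generating function is finite near zero. It states that $P_1(S_n\le nD-x\sigma\sqrt n)/\Phi(-x)\to1$ when $0\le x=o(n^{1/6})$, where $\Phi$ is the standard normal distribution function. Since

$$z\,\Phi(-x_z)\ge\frac{e^{\sqrt{2\log z}}}{C\sqrt{\log z}}\to\infty,$$

we have $p\ge2/z$ for all large $z$. ∎

**Proof of (8).** Take a strategy with $\mathrm{PFA}\le\alpha$ and $\mathrm{ADD}\le\mathrm{ADD}^*+1$. By (24) and Lemma 2,

$$\mathrm{OBS}\ge\Delta_0-C\log(2+\mathrm{ADD}^*).$$

In view of (3), it suffices to prove

$$\mathrm{IDL}\ge\frac{K(1-\sqrt\alpha)^2}{\rho(N-r(b)+C\xi)}-C.\tag{25}$$

If $b\le4\log N$, then $r(b)\le C\xi$, and (25) follows from (6).

Otherwise let $z=b-2\log N$. Then $z\ge2\log N\ge z_0$. Let $n$ be as in Lemma 3, so that $n<N\le1/\rho$. Let $\tau_0$ be the smaller of $\tau$ and the slot of sample number $N-n$, and put $p_0=P(\tau_0<\Lambda)$.

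Stopping at $\tau_0$ is a strategy with $N-n$ rights and false alarm probability $p_0$. Given $\Lambda>\tau_0$ and $\mathcal F_{\tau_0}$, the variable $\Lambda-\tau_0$ has the original geometric law. The remainder of the strategy is then a strategy with $n$ rights, for which the past serves as independent randomization.

Apply (6) to the first part and Lemma 3 to the second. With (10), this gives

$$\rho\,\mathrm{IDL}+e^z\,\mathrm{PFA}\ge\frac{K(1-\sqrt{p_0})^2}{N-n+C_0}-K\rho+\frac{p_0}{\sqrt z}\ge\frac K{N'}-K\rho,$$

where $N'=N-n+C_0+K\sqrt z$.

Now $e^z\,\mathrm{PFA}\le N^{-2}$. Since $N'\le CN$ and $N$ is large, we have $K/N'-N^{-2}\ge K/(N'+C)$. Finally,

$$n\ge r(b)-C(\log N+\sqrt b)\ge r(b)-C\xi .$$

This proves (25), and with it Theorem 2. ∎

## Appendix D. Proof of Proposition 1

*Lower bound.* Stopping at slot $\lceil b/d\rceil$ without sampling is feasible, so $d\,\mathrm{ADD}^*\le b+1$. Take a strategy with $\mathrm{PFA}\le\alpha$ and $\mathrm{ADD}\le\mathrm{ADD}^*+1$. Since $(1-\alpha)b\ge b-1$, Lemma 2 gives

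$$D\cdot\mathrm{OBS}+d(\mathrm{ADD}+1)\ge b-C\log(2+b).$$

Now use $\mathrm{OBS}\le N$ and $\mathrm{OBS}\le\mathrm{ADD}+1$ in turn.

*Upper bound.* Let $k_0=\lceil\log(2+b)/d\rceil$ and $n=\min\{N,\lceil b/(D+d)\rceil\}$. Stay idle for $k_0$ slots and sample the next $n$. Then stop at the first slot $k\ge k_0+n$ with $\varphi_k\ge1/\alpha$. This gives $\mathrm{PFA}\le\alpha$.

Since $\varphi_{k_0}\ge1$, (2) gives $\varphi_{k_0+n}\ge e^{S'_n+nd}$, where $S'_n$ is the log likelihood sum of the $n$ samples. On $\{\Lambda\le k_0\}$, this sum has the $P_1$-law of $S_n$. The event $\{\Lambda>k_0\}$ has probability at most $1/(2+b)$, and the final wait never exceeds $1+(b+1)/d$ slots. Therefore

$$d\,\mathrm{ADD}\le d\,\mathbb E\tau\le\log(2+b)+nd+\mathbb E_1(b-nd-S_n)^++C\le\max\{nd,\ b-nD\}+C\sqrt b .$$

By the choice of $n$, the last maximum is at most $\max\{b-ND,\,bd/(D+d)\}+1$. ∎

## Appendix E. Proof of Proposition 2

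We may assume that the delay is finite. Let $p=(1-\alpha_0)/2$ and $k=\lceil(\mathrm{ADD}+1)/p\rceil$. If $kd\ge1$, the claim is immediate, so assume $kd<1$.

By Markov's inequality, the event $\mathcal A=\{\Lambda\le\tau<\Lambda+k\}$ has $P(\mathcal A)\ge p$. Let $P'$ be the law under which $\Lambda$ has the same prior and the data independently follow $P_\infty$. Then

$$P'(\mathcal A)\le(e^{kd}-1)\,\mathbb E_\infty e^{-\tau d}\le4\alpha\rho k .$$

The event $\mathcal A$ is determined by $\Lambda$, the initial randomization, and the scheduled observations before slot $\Lambda+k$. Each scheduled slot falls in $[\Lambda,\Lambda+k)$ with probability at most $\rho k$. The divergence between the laws of these variables under $P$ and $P'$ is therefore at most $Dy$, where $y=N\rho k$. The data processing inequality gives

$$Dy\ge p\log\frac N{4\alpha y}-\log2\ge p\log\frac N\alpha-4y-\log2 .$$

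For large $N$ this yields $y\ge C^{-1}\log(N/\alpha)$. Since $k\le C(\mathrm{ADD}+1)$, the claim follows. ∎
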